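# Identification of Temperature and Perfusion from Uncalibrated MR Data in Hyperthermia

Claude

*Autonomous unpublished manuscript*

MR signals recorded during regional hyperthermia mix temperature and perfusion with poorly known sensitivities. We assume that the perfusion heat loss and the signal are fixed functions of position and current local temperature, and treat both functions as unknown. For known heat source and thermal coefficients, we prove that whole-body data from one suitable heating and cooling cycle determine the temperature, and both functions on the temperature range visited. This holds for the stationary and the transient bio heat transfer equation, without smallness conditions, if the heat loss is smooth and nondecreasing in the temperature and the signal is continuous and nowhere locally constant in it. Data on a subdomain suffice at points satisfying an observable focusing condition. In the transient case, two power levels and one probe replace knowledge of the source at such points, for smooth monotone signals and a peaked source in a window of constant conductivity. For transient whole-body data and bi-Lipschitz signals, one convex quadratic program recovers the heating rate with the optimal Hölder exponent 1/2, up to the signal left at the final time.

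AMS MSC 2020: 35R30, 92C55, 65M32

Keywords: Parameter identification, bio heat transfer equation, unknown observation operator, convex optimization

## 1 Introduction

Regional hyperthermia supports radio- or chemotherapy by warming a tumor with microwaves. Its success depends on knowing the temperature $\vartheta$ actually reached in the body $\Omega$. The standard model is the bio heat transfer equation [16]

$$\begin{aligned}\rho\,\vartheta_t-\operatorname{div}(\kappa\nabla\vartheta)+w(\xi,\vartheta)(\vartheta-\vartheta_a)&=f&&\text{in }\Omega,\\ \kappa\,\partial_n\vartheta+\beta(\vartheta-g)&=0&&\text{on }\Gamma=\partial\Omega.\end{aligned}\tag{1}$$

Here $f$ is the specific absorption rate (SAR), $\vartheta_a$ the arterial temperature, and $w$ the perfusion, which varies with patient, position and temperature. The heat capacity $\rho\ge0$ is a constant. For $\rho=0$ we obtain the elliptic model of therapy planning, and $t$ merely labels steady states.

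Gänzler, Volkwein and Weiser [5] describe the magnetic resonance (MR) signal by

$$m=a(\vartheta-\vartheta_{\rm bas})+b(w-w_{\rm bas})\quad\text{in }\Omega_m\subset\Omega,\tag{2}$$

where $\vartheta_{\rm bas}$ and $w_{\rm bas}$ belong to the unheated steady state. They fit $w$ to one stationary image with given $a$ and $b$, and prove local convergence of an SQP method for data close to a reference state. They conclude that better clinical results require better knowledge of $a$ and $b$. For the distortion of clinical MR thermometry by perfusion see also [18].

In this article we ask whether the data determine the temperature at all, and whether $a$ and $b$ are needed. One stationary image is in general insufficient, even if $a$ and $b$ are known (Example 1). The situation changes when the patient is also observed while cooling down. For the temperature rise $u=\vartheta-\vartheta_{\rm bas}$, equations (1) and (2) take the form

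$$Pu+q(\xi,u)=f,\qquad m=\Phi(\xi,u),\qquad P=\rho\,\partial_t+A,\tag{3}$$

where $A$ is the diffusion operator with homogeneous Robin condition. We regard both the *perfusion law* $q$ and the *sensor* $\Phi$ as unknown functions of position and temperature. Neither has a prescribed form or any continuity in $\xi$. Our results are the following.

* Let $\rho,\kappa,\beta,f$ be known and $\Omega_m=\Omega$. For two explicit heating protocols, one with $\rho=0$ and one with $\rho>0$, the signal over one complete cycle determines $u$. It also determines $q$ and $\Phi$ on the visited range (Corollary 2.5). As functions of temperature, $q$ is smooth and nondecreasing, and $\Phi$ is continuous and not constant on any interval.
* For a smaller window $\Omega_m$, the temperature is still determined at every *focus*. This is a point that returns to each of its earlier temperatures sooner than the edge of the window does (Theorem 2.4). Under an a priori smoothness bound, the heating rate there obeys a stability estimate (Theorem 2.3).
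* For $\rho>0$, two sessions at different powers determine $\kappa$ in the window, and the SAR there up to one constant, which a single probe fixes (Theorem 2.6). This requires smooth monotone sensors and a window in which $\kappa$ is constant and the SAR is peaked.
* For $\rho>0$, $\Omega_m=\Omega$ and a bi-Lipschitz sensor, one convex quadratic program solves the problem for an arbitrary known protocol. With noise level $\delta$, its error in $u_t$ is $O(\delta^{1/2})$ plus a multiple of the signal left at the final time (Theorem 3.1). A perfectly calibrated sensor allows no better exponent (Example 4).

The mechanism is that each point passes every temperature twice, and the signal shows when. At two such times both unknown functions repeat their values, which leaves a linear problem for $u$. We control this problem by a monotonicity formula in the two time variables.

The closest earlier results concern photoacoustic tomography. Bal and Ren [3] treat a linear equation observed with an unknown linear gain. Ren and Zhang [17] and Lai, Ren and Zhou [13] treat quadratic absorption, with a signal of prescribed form. Reaction terms are identified from direct observations of the state in [4, 9, 10], and general terms $q(\xi,u)$ from boundary maps in [8, 11]. Power modulation is used in [15] to estimate SAR and thermal parameters from MR temperature maps. We know of no earlier uniqueness theorem in which both the reaction term and the pointwise observation are general unknown functions of position and state.

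Our proofs borrow the doubling of variables from Kruzhkov [12] and the use of quotients of solutions from photoacoustics [3]. Hölder stability is derived from an estimate with a degenerate gradient weight, an idea found in Alessandrini [1].

Identifiability is proved in §2. In §3 we introduce the convex programs and estimate their errors. §4 contains analytical examples that test the hypotheses, and §5 states what remains open.

## 2 Identifiability

In this section we define heating cycles, prove the basic estimate, and derive the uniqueness theorems. Throughout, $\Omega\subset\mathbf R^d$, $d\le3$, is a bounded connected Lipschitz domain. The coefficients $\kappa\in L^\infty(\Omega)$ and $\beta\in L^\infty(\Gamma)$ have positive lower bounds.

### 2.1 Heating cycles

The operator $A$ is given by the symmetric coercive form

$$\langle Ay,v\rangle=\int_\Omega\kappa\nabla y\cdot\nabla v\,d\xi+\int_\Gamma\beta yv\,dS,\qquad y,v\in H^1(\Omega),$$

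and $D(A)$ is its domain in $L^2(\Omega)$. Besides the weak comparison principle we use two known facts.

**(F1)** For some $\alpha\in(0,1)$, $D(A)$ embeds continuously into $X=H^1(\Omega)\cap C^\alpha(\bar\Omega)$. The semigroup $e^{-tA}$ has Gaussian kernel bounds. See [14, Theorem 3.14 and §4.1].

**(F2)** Let $0\le c\in L^\infty(\Omega)$. Then $(A+c)^{-1}$ and $e^{-t(A+c)}$, $t>0$, map nonzero nonnegative $L^2$-functions to continuous functions that are positive on $\bar\Omega$. The first eigenvalue of $A+c$ is simple, with an eigenfunction that is positive on $\bar\Omega$. See [2, Corollary 3.2, Theorem 4.5 and Corollary 4.6].

Let $\mathcal L_M$ be the set of functions $h(\xi,\theta)$ on $\Omega\times\mathbf R$ that are measurable in $\xi$, Lipschitz in $\theta$ with constant $M$, and zero for $\theta=0$. We write $h(u)$ for $h(\xi,u)$ and $h'$ for $\partial_\theta h$. Every perfusion law is assumed to belong to some $\mathcal L_M$. It is *smooth and monotone* if $q'\ge0$ and each $\theta$-derivative of positive order exists and is bounded on $\Omega\times\mathbf R$.

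The window $\Omega_m\subset\Omega$ is open, and its *edge* is $\Sigma=\overline{\partial\Omega_m\cap\Omega}$. Let $V_m\subset H^1(\Omega)$ consist of the functions in $H^1(\Omega_m)$ that vanish near $\Sigma$, extended by zero. By "$Ay=h$ in $\Omega_m$" we mean $\langle Ay,v\rangle=\int hv\,d\xi$ for all $v\in V_m$. For $\Omega_m=\Omega$ we have $\Sigma=\emptyset$ and $V_m=H^1(\Omega)$.

Fix $0<t_*<T\le\infty$ and put $J_+=(0,t_*)$, $J_-=(t_*,T)$. A function $y\in C([0,T)\times\bar\Omega)$ is *regular* if

$$y(0)=0,\qquad y\in C^2(J_\pm;X),\qquad Ay\in C^1(J_\pm;L^\infty(\Omega_m)).$$

No bounds on derivatives are required at the ends of $J_\pm$. A *cycle* is a regular solution of $Pu+q(u)=f$ in $\Omega_m$ such that

$$u_t>0\ \text{ on }J_+\times\bar\Omega_m,\qquad u_t<0\ \text{ on }J_-\times\bar\Omega_m,\qquad u(t)\to0\ \text{ uniformly as }t\to T.$$

In the stationary case the way down has to differ from the way up. We shall therefore require:

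**(I)** If $\rho=0$, then for all $t\in J_+$ and $s\in J_-$ there is no ball in $\Omega_m$ on which $f(t)=f(s)$ a.e.

The following protocols satisfy (I) and do not depend on the unknowns.

**(H1)** $\rho=0$, $t_*=1$, $T=2$, and
$$f(t)=t(F_1+F_2)\ \text{ for }t\le1,\qquad f(t)=(2-t)F_1+(2-t)^2F_2\ \text{ for }t\ge1.$$
The patterns $0\le F_1,F_2\in L^\infty(\Omega)$ are linearly independent on every ball in $\Omega$.

**(H2)** $\rho>0$, $T=\infty$, $f=F$ on $J_+$, and $f=0$ on $J_-$. Here $F\in L^\infty(\Omega)$ has a positive lower bound, and $t_*$ is so large that $\|e^{-t_*A/\rho}F\|_{L^\infty}<\operatorname{ess\,inf}F$.

**LEMMA 2.1** *Let $q$ be smooth and monotone. Under (H1) or (H2), the solution of $Pu+q(u)=f$ in $\Omega$ with $u(0)=0$ is a cycle for every window.*

*Proof* For (H1), monotonicity gives a unique solution $u(t)\in D(A)$. We apply the implicit function theorem in $X$ to $u+A^{-1}q(u)=A^{-1}f(t)$. It shows that $u$ is continuous on $[0,2]$ and smooth on $J_\pm$, with $u_t=(A+q'(u))^{-1}f_t$. The signs follow from (F2), and $u(2)=0$.

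For (H2), the Gaussian bounds give $D(A^{7/8})\hookrightarrow C(\bar\Omega)$, so $q$ acts smoothly from $D(A^{7/8})$ to $L^2(\Omega)$. By the theory of semilinear equations [7, §§3.3–3.5], $u$ is continuous on $[0,\infty)$ and smooth on $J_\pm$, with values in $D(A^{7/8})$. Hence $Au=f-q(u)-\rho u_t$ is smooth on $J_\pm$ with values in $L^\infty(\Omega)$, and $u$ is regular by (F1). By comparison,

$$0\le u(t)\le e^{-(t-t_*)A/\rho}u(t_*)\quad\text{for }t\ge t_*,$$

so $u$ decays exponentially in $C(\bar\Omega)$. Up to here we have used only $0\le F\in L^\infty(\Omega)$.

The function $y=\rho u_t$ solves $Py+q'(u)y=0$ on $J_\pm$, with $y(0+)=F$ and $y(t_*+)=y(t_*-)-F$. Thus

$$e^{-t(A+M)/\rho}F\le y(t)\le e^{-tA/\rho}F\quad\text{on }J_+.$$

This gives $y>0$ on $J_+$ and $y(t_*+)<0$. The same comparison and (F2) give $y<0$ on $J_-$. $\square$

The *return time* $r:J_+\times\bar\Omega_m\to J_-$ of a cycle is defined by

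$$u(r(t,\xi),\xi)=u(t,\xi).$$

It is continuous, and each $r(\cdot,\xi)$ is a decreasing homeomorphism. A point $\xi_0\in\Omega_m$ is a *focus at time* $t\in J_+$ if

$$r(t,\xi_0)<r(t,\xi)\quad\text{for all }\xi\in\Sigma.\tag{4}$$

It is a *focus* if (4) holds for all $t\in J_+$.

*Remark 1* If $\Omega_m=\Omega$, every point is a focus. For an injective sensor, $r(t,\xi)$ is the time at which the signal takes the value $m(t,\xi)$ again, so (4) can be read off the data. Example 3 describes foci in smaller windows.

### 2.2 The basic estimate

Fix a cycle $u$, and let $\xi_0$ be a focus at time $t_1$. Choose $s_1\in J_-$ with $r(t_1,\xi_0)<s_1$ and $s_1\le r(t_1,\cdot)$ on $\Sigma$. Put $s_0=\min_{\bar\Omega_m}r(t_1,\cdot)$, and choose $t_0\in(0,t_1)$ with $u(t_0)\le u(s_1)$ on $\bar\Omega_m$. We set

$$K=[t_0,t_1]\times[s_0,s_1],\qquad I=[t_0,t_1]\cup[s_0,s_1],\qquad\eta(t,s,\xi)=u(t,\xi)-u(s,\xi).$$

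On $K\times\bar\Omega_m$ we then have, for some $c_0>0$,

$$\eta_t\ge c_0,\qquad\eta_s\ge c_0,\qquad\eta\le0\ \text{ if }t=t_0\text{ or }s=s_0\text{ or }\xi\in\Sigma.\tag{5}$$

For a function $z$ on $I\times\Omega$ let $\|z\|_I=\|z\|_{C^2(I;X)}+\|Az\|_{C^1(I;L^\infty(\Omega_m))}$. We use representatives that are continuous in time for a.e. $\xi$, and define the *defect*

$$\operatorname{def}_I(z)=\operatorname*{ess\,sup}_{\xi\in\Omega_m}\ \sup_{\substack{(t,s)\in K\\ \eta(t,s,\xi)=0}}\Big(|z(t,\xi)-z(s,\xi)|+|Pz(t,\xi)-Pz(s,\xi)|\Big),$$

with $\sup\emptyset=0$. The defect vanishes if $z$ and $Pz$ are functions of $(\xi,u)$.

For $0<\varepsilon\le1$ let $\chi(\theta)=\chi_1(\theta/\varepsilon)$. Here $\chi_1$ is a fixed smooth nondecreasing function, equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. In this subsection, constants may depend on the cycle, its equation, $\xi_0$, $K$ and a bound $R$, but not on $\varepsilon$, on $z$ or on the radius $\sigma$ below.

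**LEMMA 2.2** *If $\|z\|_I\le R$ and $\operatorname{def}_I(z)\le\varepsilon^2$, then*

$$\int_{s_0}^{s_1}\!\!\int_{\Omega_m}\Big[\chi'(\eta)\,|\nabla\eta|^2\,z_t(t)^2\Big]_{t=t_1}d\xi\,ds+\rho\int_K\int_{\Omega_m}\chi'(\eta)\,z_t(t)^2\,d\xi\,dt\,ds\le C\varepsilon.\tag{6}$$

*Proof* Put $\zeta(t,s)=z(t)-z(s)$. Let $\tau$ stand for either of the variables $t$ and $s$, and define on $K$

$$D^\tau=\frac{\zeta_\tau}{\eta_\tau},\qquad E^\tau(t,s)=\int_{\Omega_m}\chi(\eta)\big(\zeta_\tau A\zeta-\zeta A\zeta_\tau\big)\,d\xi.$$

We show that, up to errors of order $\varepsilon$ after integration, $E^t$ and $E^s$ are nonnegative while $\partial_sE^t+\partial_tE^s$ is nonpositive.

(i) *Preliminary bounds.* By (5), for fixed $\xi$ and a fixed value of the other time variable,

$$\int\chi'(\eta)\,d\tau\le C,\qquad\int|\chi''(\eta)|\,d\tau\le C/\varepsilon.\tag{7}$$

The embedding $H^1\hookrightarrow L^\infty$ in the time variable shows that

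$$N(\xi)=\sup_{t\in I}\big(|\nabla u|+|\nabla u_t|+|\nabla z_t|\big)(t,\xi)$$

satisfies $\|N\|_{L^2(\Omega)}\le C$. In $\Omega_m$, the gradients of $\eta$, $\zeta_\tau$ and $D^\tau$ are bounded by $CN$.

(ii) *The transition layer.* Consider a point at which $\varepsilon\le\eta\le2\varepsilon$. By (5), decreasing $\tau$ by some $h\le2\varepsilon/c_0$ leads to a zero of $\eta$ in $K$. At this zero, both $\zeta$ and

$$Pz(t)-Pz(s)=A\zeta+\rho(\zeta_t+\zeta_s)$$

have modulus at most $\varepsilon^2$, for a.e. $\xi$. At the original point, Taylor's formula therefore gives $\eta=h\eta_\tau+O(\varepsilon^2)$ and $\zeta=h\zeta_\tau+O(\varepsilon^2)$. Consequently, in the layer,

$$e^\tau:=\zeta-D^\tau\eta=O(\varepsilon^2),\qquad\zeta=O(\varepsilon),\qquad A\zeta=-\rho(\zeta_t+\zeta_s)+O(\varepsilon).\tag{8}$$

Subtracting $e^t$ from $e^s$ and dividing by $\eta\ge\varepsilon$, we also obtain

$$D^t-D^s=O(\varepsilon).\tag{9}$$

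(iii) *The sign of $E^\tau$.* By (5), $\chi(\eta)$ vanishes near $\Sigma$. Hence $\chi(\eta)\zeta$ and $\chi(\eta)\zeta_\tau$ belong to $V_m$ and may be used as test functions. The terms containing $\nabla\zeta\cdot\nabla\zeta_\tau$ cancel, and so do the Robin terms. This leaves

$$E^\tau=\int_{\Omega_m}\kappa\chi'(\eta)\,\nabla\eta\cdot\big(\zeta_\tau\nabla\zeta-\zeta\nabla\zeta_\tau\big)\,d\xi.$$

Inserting $\nabla\zeta=D^\tau\nabla\eta+\eta\nabla D^\tau+\nabla e^\tau$, we find

$$\begin{aligned}E^\tau={}&\int_{\Omega_m}\kappa\chi'(\eta)\,\eta_\tau(D^\tau)^2|\nabla\eta|^2\,d\xi+\int_{\Omega_m}\kappa\chi'(\eta)\,\nabla\eta\cdot\big(\zeta_\tau\eta\nabla D^\tau-\zeta\nabla\zeta_\tau\big)\,d\xi\\&+\int_{\Omega_m}\kappa\chi'(\eta)\,\zeta_\tau\nabla\eta\cdot\nabla e^\tau\,d\xi.\end{aligned}$$

The second integrand is bounded by $C\varepsilon\chi'(\eta)N^2$.

For the third integral we test $A\eta$ with $v=\chi'(\eta)\zeta_\tau e^\tau\in V_m$. By (8), $v$ and its trace are bounded by $C\varepsilon$. Since $A\eta$ is bounded, $\int\kappa\nabla\eta\cdot\nabla v\,d\xi=O(\varepsilon)$. By the product rule, the third integral equals

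$$O(\varepsilon)-\int_{\Omega_m}\kappa e^\tau\big(\chi''(\eta)\zeta_\tau|\nabla\eta|^2+\chi'(\eta)\nabla\eta\cdot\nabla\zeta_\tau\big)\,d\xi.$$

This integrand is bounded by $C\varepsilon^2(|\chi''(\eta)|+\chi'(\eta))N^2$. Integrating in $\tau$ and using (7), we conclude that

$$\int E^\tau\,d\tau=\int\!\!\int_{\Omega_m}\kappa\chi'(\eta)\,\eta_\tau(D^\tau)^2|\nabla\eta|^2\,d\xi\,d\tau+O(\varepsilon).\tag{10}$$

(iv) *The monotonicity formula.* Since $\zeta_{ts}=0$, all terms in which $\chi$ is not differentiated cancel in the sum

$$\partial_sE^t+\partial_tE^s=\int_{\Omega_m}\chi'(\eta)\Big[(\eta_s\zeta_t+\eta_t\zeta_s)A\zeta-\zeta\,(\eta_sA\zeta_t+\eta_tA\zeta_s)\Big]d\xi.$$

By (8) and (9), the bracket equals $-2\rho\,\eta_t\eta_s(\eta_t+\eta_s)(D^t)^2+O(\varepsilon)$ in the layer. By (5), $E^t(t,s_0)=E^s(t_0,s)=0$. Integration over $K$ and (7) give

$$\int_{t_0}^{t_1}E^t(t,s_1)\,dt+\int_{s_0}^{s_1}E^s(t_1,s)\,ds+2\rho\int_K\int_{\Omega_m}\chi'(\eta)\,\eta_t\eta_s(\eta_t+\eta_s)(D^t)^2=O(\varepsilon).$$

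After (10) is inserted, the left-hand side is a sum of three nonnegative terms, so each is $O(\varepsilon)$. In the second we may replace $D^s$ by $D^t$, by (7) and (9). Since $D^t=z_t(t)/u_t(t)$, the second and third terms give (6). $\square$

We now turn (6) into a pointwise bound. Let $B_\sigma$ be the ball of radius $\sigma$ about $\xi_0$, and set

$$\omega(\sigma)=\begin{cases}\sigma^{(d+1)/2}&\text{if }\rho>0,\\[2pt] \sigma^2\displaystyle\min_{s_0\le s\le s_1}\|f(t_1)-f(s)\|_{H^{-1}(B_\sigma)}^2&\text{if }\rho=0.\end{cases}$$

The source $f=Pu+q(u)$ is continuous on $I$ with values in $L^\infty(\Omega_m)$. Hence (I) implies $\omega(\sigma)>0$.

**THEOREM 2.3** *Let $u$ be a cycle satisfying (I), and let $\xi_0$ be a focus at time $t_1$. There is $\sigma_0>0$, and for each $R$ a constant $C$, such that*

$$|z_t(t_1,\xi_0)|\le C\left(\sigma^\alpha+\frac{\operatorname{def}_I(z)^{1/4}}{\omega(\sigma)}\right)\quad\text{whenever }\|z\|_I\le R,\ 0<\sigma\le\sigma_0.\tag{11}$$

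*Proof* Since $\eta(t_1,s_1,\xi_0)>0$, there are $\sigma_0,\varepsilon_0\in(0,1)$ with $t_1-\sigma_0>t_0$, $B_{2\sigma_0}\subset\Omega_m$, and

$$\eta(t,s_1,\xi)\ge2\varepsilon_0\quad\text{on }[t_1-\sigma_0,t_1]\times B_{2\sigma_0}.\tag{12}$$

Put $\ell=|z_t(t_1,\xi_0)|$. As $\ell$ and $\omega$ are bounded, we may assume $\operatorname{def}_I(z)<\varepsilon_0^2$. Take any $\varepsilon\le\varepsilon_0$ with $\varepsilon^2>\operatorname{def}_I(z)$.

If $\ell\le C_1\sigma^\alpha$, there is nothing to prove. Otherwise, for $C_1$ large enough, Hölder continuity gives $|z_t|\ge\ell/2$ on $[t_1-\sigma,t_1]\times B_{2\sigma}$. It suffices to show that then $\ell\,\omega(\sigma)\le C\varepsilon^{1/2}$.

(i) *The case $\rho>0$.* On this cylinder, (5) and (12) give $\int\chi'(\eta)\eta_s\,ds=1$, so $\int\chi'(\eta)\,ds\ge c>0$. The second term of (6) yields $\ell^2\sigma^{d+1}\le C\varepsilon$.

(ii) *The case $\rho=0$.* Put $t=t_1$ and introduce the smoothed return time

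$$r_\varepsilon(\xi)=s_0+\int_{s_0}^{s_1}\big(1-\chi(\eta(t_1,s,\xi))\big)\,ds.$$

By (5) and (12), $|r_\varepsilon-r(t_1,\cdot)|\le2\varepsilon/c_0$ on $B_{2\sigma}$. The Cauchy–Schwarz inequality and (7) give $|\nabla r_\varepsilon|^2\le C\int\chi'(\eta)|\nabla\eta|^2\,ds$. Hence (6) implies $\ell\|\nabla r_\varepsilon\|_{L^2(B_{2\sigma})}\le C\varepsilon^{1/2}$.

Let $\bar s\in[s_0,s_1]$ be the mean of $r_\varepsilon$ over $B_{2\sigma}$, and put $y=u(t_1)-u(\bar s)$. Then $|y|\le C|r(t_1,\cdot)-\bar s|$, and Poincaré's inequality gives

$$\|y\|_{L^2(B_{2\sigma})}\le C\big(\varepsilon^{1/2}/\ell+\varepsilon\big)\le C\varepsilon^{1/2}/\ell.$$

Since $y$ and $Ay$ are bounded, Caccioppoli's inequality gives $\|y\|_{H^1(B_\sigma)}^2\le C\sigma^{-2}\|y\|_{L^2(B_{2\sigma})}$. Finally,

$$f(t_1)-f(\bar s)=Ay+q(u(t_1))-q(u(\bar s))$$

has norm at most $C\|y\|_{H^1(B_\sigma)}$ in $H^{-1}(B_\sigma)$. Thus $\omega(\sigma)\le C\varepsilon^{1/2}/\ell$. $\square$

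*Remark 2* If $\omega(\sigma)\ge c\sigma^\nu$ for small $\sigma$, optimization in (11) gives the Hölder estimate

$$|z_t(t_1,\xi_0)|\le C\operatorname{def}_I(z)^\mu,\qquad\mu=\frac{\alpha}{4(\alpha+\nu)}.\tag{13}$$

This always applies for $\rho>0$. It applies to (H1) if $F_1$ and $F_2$ are real analytic near $\xi_0$, as the SAR of a time-harmonic field is inside a homogeneous tissue. Indeed, their Taylor polynomials of some degree $n$ are then independent. The coefficient vector of $f(t_1)-f(s)$ with respect to $F_1,F_2$ stays away from zero for $s\in[s_0,s_1]$. Rescaling to the unit ball gives $\|f(t_1)-f(s)\|_{H^{-1}(B_\sigma)}\ge c\sigma^{n+1+d/2}$.

### 2.3 Global uniqueness

The main result follows by applying Theorem 2.3 to the difference of two temperatures that explain the same data.

**THEOREM 2.4** *Let $u$ be a cycle for $q$ and $f$, satisfying (I). Let $\tilde u$ be a regular solution of $P\tilde u+\tilde q(\tilde u)=f$ in $\Omega_m$, and suppose that*

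$$\Phi(\xi,u(t,\xi))=\tilde\Phi(\xi,\tilde u(t,\xi))\quad\text{for a.e. }\xi\in\Omega_m\text{ and all }t.$$

*Assume one of the following:*

*a) each $\tilde\Phi(\xi,\cdot)$ is injective;*

*b) $\tilde u$ is a cycle as well, and each $\Phi(\xi,\cdot)$ is continuous and not constant on any interval.*

*Then $\tilde u(\cdot,\xi_0)=u(\cdot,\xi_0)$ at every focus $\xi_0$ of $u$. Moreover, for a.e. $\xi$ in the interior of the set of foci,*

$$\tilde q(\xi,\theta)=q(\xi,\theta),\qquad\tilde\Phi(\xi,\theta)=\Phi(\xi,\theta)\qquad\text{for }0\le\theta\le u(t_*,\xi).\tag{14}$$

*Proof* (i) *The data determine the return time.* We claim that

$$\tilde u(r(t,\xi),\xi)=\tilde u(t,\xi)\quad\text{on }J_+\times\Omega_m.\tag{15}$$

By continuity it suffices to prove this for a.e. $\xi$, and under a) that is immediate.

Under b), fix $\xi$, and let $m(t)$ be the common signal and $\tilde r$ the return time of $\tilde u$. The map $h=r^{-1}\circ\tilde r$ extends to an increasing homeomorphism of $[0,t_*]$, and

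$$m(h(t))=m(r(h(t)))=m(\tilde r(t))=m(t)\quad\text{for }t\in J_+.$$

Suppose that $h$ is not the identity, and take a component of $\{t:h(t)\ne t\}$. The iterates under $h$ of all its points converge to the same endpoint. Since $m$ is continuous, it is constant on this component. But $u$ is strictly increasing there, which contradicts the assumption on $\Phi$. Hence $\tilde r=r$.

(ii) *The difference vanishes.* Put $z=\tilde u-u$, so that $Pz=q(u)-\tilde q(\tilde u)$. By (15), $z$ and $Pz$ take the same values at $t$ and at $r(t,\xi)$. Thus $\operatorname{def}_I(z)=0$ for every $I$.

Let $\xi_0$ be a focus. Letting $\sigma\to0$ in (11) gives $z_t(t_1,\xi_0)=0$ for every $t_1\in J_+$. As $z(0)=0$, we obtain $z(\cdot,\xi_0)=0$ on $[0,t_*]$, and then on $J_-$ by (15). On an open set of foci we also have $Pz=0$, and (14) follows. $\square$

Lemma 2.1 and Remark 1 now remove all assumptions on the solutions.

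**COROLLARY 2.5** *Let $\Omega_m=\Omega$, and fix $\rho,\kappa,\beta$ and a protocol (H1) or (H2). Consider all smooth and monotone laws $q$, and all sensors $\Phi$ that are continuous and not constant on any interval in $\theta$. Within this class, the signal on $[0,T)\times\Omega$ determines $u$ everywhere. It also determines $q(\xi,\theta)$ and $\Phi(\xi,\theta)$ for a.e. $\xi$ and $0\le\theta\le u(t_*,\xi)$.*

*Remark 3* In the notation of (1), $q=w(\xi,\vartheta)(\vartheta-\vartheta_a)-w_{\rm bas}(\vartheta_{\rm bas}-\vartheta_a)$. If the offsets are known, as in [5], we obtain $w(\xi,\vartheta)$ at all visited temperatures $\vartheta\ne\vartheta_a$. Equation (2) then yields $a(\xi)$ and $b(\xi)$ wherever $w(\xi,\cdot)$ is not affine on the visited range.

### 2.4 Unknown SAR

A computed SAR inherits the uncertainty of the electric tissue parameters. In the transient case it can be identified from a second session.

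Let $\rho>0$ and $t_*>0$, and fix two different power levels $p_1,p_2>0$. A *model* $(\kappa,\beta,q,F,\Phi)$ consists of coefficients as above, a smooth and monotone law, a pattern $0\le F\in L^\infty(\Omega)$, and a sensor $\Phi\in\mathcal L_M$. We require $\Phi$ to be $C^2$ in $\theta$, with $|\Phi'|\ge1/M$ and $|\Phi''|\le M$. Let $u^j$ be the solution in $\Omega$ that starts from zero, with source $p_jF$ on $(0,t_*)$ and zero afterwards. Let $\lambda$ and $\varphi>0$ be the first eigenvalue and normalized eigenfunction of $L=A+q'(\cdot,0)$.

We call $F$ *peaked* in a connected window $\Omega_m\Subset\Omega$ if $F\in C^1(\Omega_m)\cap C(\bar\Omega_m)$ and the quotient $\psi=F/\varphi$ has the following properties: it is constant on $\partial\Omega_m$, exceeds this constant in $\Omega_m$, and has at most countably many critical points there. For example, a small neighborhood of a nondegenerate local maximum of $\psi$, bounded by a level set, is such a window.

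**THEOREM 2.6** *Suppose that two models produce the same signals on $(0,\infty)\times\Omega_m$ in both sessions. Assume that $\kappa$ and $\tilde\kappa$ are constant in $\Omega_m$ and that $F$ is peaked there. Then there is a constant $k>0$ such that*

$$\tilde\kappa=\kappa,\qquad\tilde F=kF\qquad\text{in }\Omega_m.$$

*If $u^j$ is a cycle, then $\tilde u^j=ku^j$ at each of its foci. If $\tilde u^1$ and $u^1$ agree for all times at one point of $\Omega_m$, then $k=1$.*

*Proof* In $\Omega_m$ we have $\tilde u^j=\Psi(u^j)$, where

$$\Psi(\xi,\theta)=(\tilde\Phi^{-1}\circ\Phi)(\xi,\theta)=k(\xi)\theta+k_2(\xi)\theta^2+o(\theta^2).$$

Here $|k|$ is bounded above and away from zero, and $\Psi''$ is bounded. Since $F\ne0$, it follows that $\tilde F\ne0$. We drop the index $j$ and have to show that $k$ is constant.

(i) *Late times.* For $t\ge t_*$ we have $\rho u_t+Lu=cu$ with $|c|\le C|u|$. By the proof of Lemma 2.1, $u$ decays exponentially. Hence $\gamma(s)=\rho^{-1}\int_s^\infty\|c(t)\|_{L^\infty}dt$ tends to zero. Put $y(t)=e^{\lambda t/\rho}u(t)$ and $S(t)=e^{-t(L-\lambda)/\rho}$. By comparison,

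$$e^{-\gamma(s)}S(t-s)y(s)\le y(t)\le e^{\gamma(s)}S(t-s)y(s)\quad\text{for }t\ge s\ge t_*.$$

Testing with $\varphi$ shows that $(y(t),\varphi)_{L^2}$ has a limit $c_\infty>0$. By (F1) and (F2), $S(t)v\to(v,\varphi)_{L^2}\varphi$ uniformly for each $v\in L^2(\Omega)$. Therefore $e^{\lambda t/\rho}u(t)\to c_\infty\varphi$ uniformly.

The same holds for the second model. Since $\tilde u/u\to k$ a.e. in $\Omega_m$, we obtain

$$\tilde\lambda=\lambda,\qquad k=\frac{\tilde c_\infty\tilde\varphi}{c_\infty\varphi}>0.\tag{16}$$

By interior elliptic regularity, $\varphi$ and $k$ belong to $H^2_{\rm loc}(\Omega_m)\cap C^1(\Omega_m)$.

(ii) *Early times.* As $t\to0$, $u(t)/t$ stays uniformly bounded and tends to $pF/\rho$ in $L^2(\Omega)$. For $v\in H^2$ with compact support in $\Omega_m$, integration of the equation gives

$$\rho\int u(t)v\,d\xi=pt\int Fv\,d\xi-\frac{pt^2}{2\rho}\int F\,Lv\,d\xi+o(t^2).$$

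Take $v\in C_c^\infty(\Omega_m)$. We apply this expansion to $\tilde u$ with $v$ and to $u$ with $kv$, and insert $\tilde u=\Psi(u)$. The terms of order $t$ give $\tilde F=kF$. Those of order $t^2$ give

$$\int F\big(L(kv)-k\tilde Lv\big)\,d\xi=2p\int k_2F^2v\,d\xi.$$

This holds for two values of $p$, so both sides vanish. By (16), the left-hand side also vanishes when $F$ is replaced by $\varphi$.

(iii) *A transport equation for $k$.* Define

$$\mathcal B(y,v)=\int_{\Omega_m}\tilde\kappa\nabla(ky)\cdot\nabla v-\kappa\nabla y\cdot\nabla(kv)+\big(\tilde q'(0)-q'(0)\big)kyv\,d\xi.$$

By (ii) and density, $\mathcal B(F,v)=\mathcal B(\varphi,v)=0$ for all $v\in C_c^1(\Omega_m)$. Expanding $\mathcal B(\psi\varphi,v)-\mathcal B(\varphi,\psi v)=0$ gives

$$(\tilde\kappa-\kappa)\int k\nabla\psi\cdot(\varphi\nabla v-v\nabla\varphi)\,d\xi=(\tilde\kappa+\kappa)\int\varphi v\,\nabla k\cdot\nabla\psi\,d\xi.$$

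If $\tilde\kappa\ne\kappa$, this is a locally uniformly elliptic equation for $\psi$ without a zero-order term. The strong maximum principle [6, Theorem 8.19] excludes an interior maximum of a nonconstant solution, but $\psi$ has one. Hence $\tilde\kappa=\kappa$, and $\nabla k\cdot\nabla\psi=0$ in $\Omega_m$.

(iv) *Conclusion.* By Peano's theorem, a solution of $\dot\xi=\nabla\psi(\xi)$ starts at each point of $\Omega_m$. It stays in a compact superlevel set of $\psi$, so it exists for all positive times. Since $\int_0^\infty|\nabla\psi(\xi(t))|^2dt<\infty$, it accumulates at a critical point. The function $k$ is constant along this curve. Thus the continuous function $k$ takes at most countably many values on the connected set $\Omega_m$, and is constant.

By the proof of Lemma 2.1, $\tilde u/k$ is regular, after decreasing $\alpha$ if necessary. In $\Omega_m$ it solves (3) with the same source and signal as $u$, for the law $\tilde q(\xi,k\theta)/k$ and the injective sensor $\tilde\Phi(\xi,k\theta)$. Theorem 2.4 a) gives the assertion on foci. The last assertion follows from (16) and the uniform convergence in (i). $\square$

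## 3 QP Method

Fitting $q$ and $\Phi$ to the data is a nonconvex problem. We instead take as unknowns the temperature and the heat loss as functions of the signal,

$$\Theta^*=\Phi^{-1},\qquad G^*=q\circ\Phi^{-1},$$

where inversion and composition refer to $\theta$. In this section we assume that $\Phi(\xi,\cdot)$ is invertible and that $\Phi,\Theta^*,G^*\in\mathcal L_M$ for a known $M$. Equation (3) becomes

$$u=\Theta^*(m),\qquad Pu+G^*(m)=f,$$

which is linear in $(u,\Theta^*,G^*)$.

First let $\rho>0$, $\Omega_m=\Omega$ and $T<\infty$. Put $Q=(0,T)\times\Omega$, and let $\|\cdot\|$ be the norm of $L^2(Q)$. The source $f\in L^2(Q)$ is arbitrary, and $u$ need not be a cycle. The operator $P$ is an isomorphism from

$$W=\{v\in H^1(0,T;L^2(\Omega))\cap L^2(0,T;D(A)):v(0)=0\}$$

onto $L^2(Q)$. By coercivity, $\|P^{-1}h\|\le C\|h\|$ with $C$ independent of $T$. We assume that $u\in W$ solves (3), and that the data satisfy $\|m^\delta-m\|\le\delta$ and $\|f^\delta-f\|\le\delta$.

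**Algorithm 1 (QP method)**

a) Record $m^\delta$ during heating and cooling, up to a time $T$ at which the signal has become small.

b) Solve the convex quadratic program

$$\begin{cases}\min\ \tfrac12\|v-\Theta(m^\delta)\|^2\quad\text{over }(v,\Theta,G)\in W\times\mathcal L_M\times\mathcal L_M\\ \text{subject to }\ Pv+G(m^\delta)=f^\delta.\end{cases}\tag{QP}$$

c) Return the temperature rise $v$, the calibration $\Theta$ and the heat loss $G$.

No reference perfusion or starting value enters, and the data are never differentiated.

**THEOREM 3.1** *Under these assumptions, (QP) has a solution. With*

$$\mathcal E=(\delta\|m_t\|)^{1/2}+\delta+\|m(T)\|_{L^2(\Omega)},$$

*every solution satisfies*

$$\|v_t-u_t\|\le C\mathcal E,\qquad\max_{0\le t\le T}\|v(t)-u(t)\|_{L^2(\Omega)}\le C\sqrt T\,\mathcal E,\qquad\|A^{-1}(G(m)-q(u))\|\le C(1+T)\mathcal E.\tag{17}$$

*The constant $C$ depends only on $M$, $\rho$ and the first eigenvalue of $A$.*

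*Proof* (i) *Existence.* Differentiation in $\theta$ identifies $\mathcal L_M$ with a weak-\* sequentially compact ball in $L^\infty(\Omega\times\mathbf R)$. For $h\in L^2(Q)$,

$$\int_Qh\,G(m^\delta)=\int_Qh(t,\xi)\int_0^{m^\delta(t,\xi)}G'(\xi,\theta)\,d\theta\,d\xi\,dt$$

is the pairing of $G'$ with a function of $L^1$-norm at most $\|h\|\|m^\delta\|$. Hence $G'\mapsto G(m^\delta)$ is continuous from the weak-\* to the weak topology, and the same holds for $\Theta$. After elimination of $v$, the cost is weak-\* lower semicontinuous and attains its minimum.

(ii) *Small residuals.* The triple $(v^*,\Theta^*,G^*)$ with $v^*=P^{-1}(f^\delta-G^*(m^\delta))$ is feasible, and $\|v^*-u\|\le C\delta$. Every solution therefore satisfies $\|v-\Theta(m^\delta)\|\le C\delta$. With $z=v-u$, $Z=\Theta-\Theta^*$ and $Y=G^*-G$, we obtain

$$z=Z(m)+e_1,\qquad Pz=Y(m)+e_2,\qquad\|e_1\|+\|e_2\|\le C\delta.$$

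(iii) *Energy balance.* Testing the second equation with $z_t$ gives

$$\rho\|z_t\|^2+\tfrac12\langle Az(T),z(T)\rangle=\int_Q\big(e_2+Y(m)\big)z_t.$$

As in the classical proof that gradient flows have no closed orbits, the main term on the right is a time derivative. For a.e. $\xi$, the functions $m$ and $z$ lie in $H^1(0,T)$ and vanish at $t=0$. Integration by parts and the chain rule yield

$$\int_0^TY(m)z_t\,dt=Y(m(T))z(T)-\int_0^{m(T)}Z(\theta)Y'(\theta)\,d\theta-\int_0^Te_1\,\partial_t[Y(m)]\,dt.$$

Since $Y,Z\in\mathcal L_{2M}$, the right-hand side of the energy balance is at most

$$\|e_2\|\|z_t\|+2M\|m(T)\|_{L^2}\|z(T)\|_{L^2}+2M^2\|m(T)\|_{L^2}^2+2M\|e_1\|\|m_t\|.$$

Young's inequality and coercivity give the first estimate in (17). The second follows by integration in time. The third follows from $A^{-1}Y(m)=z+A^{-1}(\rho z_t-e_2)$. $\square$

*Remark 4* Take $\delta=0$ and let $T\to\infty$. A second explanation of the data in the same class solves (QP) with cost zero. Thus, for $\rho>0$ and bi-Lipschitz sensors, whole-body data from *any* known protocol with $\|m(T)\|_{L^2}\to0$ determine the temperature.

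For the stationary equation, and for smaller windows, there is a similar convex program.

**THEOREM 3.2** *Let $\rho\ge0$, and let $u,\xi_0,t_1,I$ be as in Theorem 2.3, with $\|u\|_I\le R$. Suppose that the errors in $m^\delta$ and $f^\delta$ are at most $\delta$ in the norm $\|\cdot\|_\infty$ of $L^\infty(I\times\Omega_m)$. Then the set of triples $(v,\Theta,G)$ with $\|v\|_I\le R$, $\Theta,G\in\mathcal L_M$ and*

$$\|v-\Theta(m^\delta)\|_\infty+\|Pv+G(m^\delta)-f^\delta\|_\infty\le(2M+1)\delta$$

*is convex and nonempty. Uniformly on this set, $|(v_t-u_t)(t_1,\xi_0)|\to0$ as $\delta\to0$. In the cases of Remark 2, this error is at most $C\delta^\mu$.*

*Proof* The constraints are convex, and $(u,\Theta^*,G^*)$ satisfies them. For any admissible triple, $z=v-u$ obeys $z=(\Theta-\Theta^*)(m)+O(\delta)$ and $Pz=(G^*-G)(m)+O(\delta)$ uniformly. Hence $\operatorname{def}_I(z)\le C\delta$, and we apply (11) and (13). $\square$

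## 4 Examples

The following examples are analytical. In Examples 1 and 4, $\lambda$ and $\varphi>0$ denote the first eigenvalue and eigenfunction of $A$.

**Example 1 (one stationary image).** Consider the setting of [5] with known sensitivities $a=b=1$, $\Omega_m=\Omega$ and $g=\vartheta_{\rm bas}=\vartheta_a$. Choose different numbers $c_1,c_2>\lambda/\min\varphi$, and let $f=c_1c_2\varphi^2$. Both pairs

$$(u,w)=(c_1\varphi,\ c_2\varphi-\lambda)\qquad\text{and}\qquad(u,w)=(c_2\varphi,\ c_1\varphi-\lambda)$$

solve $Au+wu=f$ with a positive perfusion in $H^1(\Omega)$. They have the same sum $u+w$, and hence the same signal (2).

**Example 2 (heating alone).** Let $u$ be a cycle from Lemma 2.1, and let $\kappa$ be constant on a ball $B\subset\Omega_m$. For $0\ne h\in C_c^\infty(J_+\times B)$ and small $\varepsilon>0$, the function $\tilde u=u+\varepsilon h$ still has a positive time derivative on $J_+$. Therefore

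$$\tilde q(\xi,\tilde u(t,\xi))=(f-P\tilde u)(t,\xi),\qquad\tilde\Phi(\xi,\tilde u(t,\xi))=m(t,\xi)$$

define a second explanation of the data on $J_+$. If $\rho=0$ and the source is lowered along the same path, $f(2t_*-t)=f(t)$, reflection extends the example to the whole cycle. Thus (I) cannot simply be omitted.

**Example 3 (foci).** Suppose that a cycle has the form $u=y_1(t)U_1+y_2(t)U_2$ with $y_1,U_1>0$. Suppose also that $\gamma=y_2/y_1$ satisfies $\gamma(s)<\gamma(t)$ for $t\in J_+$ and $s\in J_-$. With $\psi=U_2/U_1$, the quotient

$$\frac{u(s)}{u(t)}=\frac{y_1(s)}{y_1(t)}\cdot\frac{1+\gamma(s)\psi}{1+\gamma(t)\psi}$$

is strictly decreasing in $\psi$. Hence every $\xi_0\in\Omega_m$ with $\psi(\xi_0)>\max_\Sigma\psi$ is a focus.

For a linear law $q=w(\xi)\theta$, this covers (H1), with $U_j=(A+w)^{-1}F_j$. It also covers (H2) when $F=U_1+U_2$ is the sum of a first and a higher eigenfunction of $A+w$. In that case, every point of a window in which $F$ is peaked is a focus.

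Without a focus, the conclusion of Theorem 2.4 can fail. Take (H1) with $d=1$, $\kappa=1$, $\Phi(\xi,\theta)=\theta$, and smooth $F_1$, $F_2$ and $w>0$. Let $\psi'>0$ on an interval $\bar\Omega_m\subset\Omega$, and put $h=(\psi')^{-1/2}$. The functions $h$ and $h\psi$ have constant Wronskian, so both solve $z''=(h''/h)z$. Put $k=1+\varepsilon h/U_1$, extended smoothly to $\bar\Omega$. In $\Omega_m$, the function $\tilde u=ku$ solves the equation with the same source and the perfusion $(w+\varepsilon h''/U_1)/k$, which is positive for small $\varepsilon>0$. The sensor $\theta/k$ gives the same signal.

**Example 4 (the exponent 1/2).** Let $\rho=1$, and let the sensor $\Phi(\xi,\theta)=\theta$ be known. Take $q=2\theta$, and $f=\varphi$ for $0<t<1$ and $f=0$ afterwards. Then $u=y(t)\varphi$, where $y$ increases on $(0,1)$ and then decays exponentially. Choose $0\ne h\in C_c^\infty(0,y(1))$ with $|h|\le1$, and put

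$$h_n(\theta)=n^{-1}h(\theta)\sin(n\theta),\qquad q_n(\xi,\theta)=2\theta+\varphi(\xi)\,h_n\big(\theta/\varphi(\xi)\big).$$

For large $n$, these laws are smooth and monotone and belong to $\mathcal L_4$. Their solutions are $u_n=y_n(t)\varphi$, and $z_n=y_n-y$ solves

$$z_n'+(\lambda+2)z_n=-h_n(y_n),\qquad z_n(0)=0.$$

Thus $z_n$ and $z_n'$ are $O(1/n)$. It follows that $h(y_n(t))$ is supported in a fixed compact subset of $(0,1)\cup(1,\infty)$, on which $|y_n'|\ge c>0$ and $|y_n''|\le C$. One integration by parts in Duhamel's formula gives $|z_n(t)|\le Cn^{-2}e^{-(\lambda+2)t}$. On the other hand, $\|h_n(y_n)\|_{L^2(0,1)}\ge c/n$. Therefore, uniformly in $T\ge1$,

$$\|u_n-u\|\le Cn^{-2},\qquad\|\partial_t(u_n-u)\|\ge c\,n^{-1}.$$

No method can improve the exponent of $\delta$ in the first estimate of (17) uniformly over this class, even with a known sensor.

## 5 Conclusion

When the SAR and the thermal coefficients are known, the sensitivities in the measurement model need not be supplied from outside. One suitable cycle determines temperature, perfusion law and sensor on the visited range if the whole body is observed. It determines the temperature at the foci of a smaller window. For transient whole-body data and bi-Lipschitz sensors, a convex program computes the solution, and the missing calibration costs nothing in the Hölder exponent for the heating rate.

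All results rest on the assumption that perfusion and signal follow the local temperature without delay or drift. Thermoregulation with memory and irreversible tissue damage are not covered. The noise model is deterministic, and we have not studied discretization or tested the algorithm on clinical data. The optimal exponent for the temperature itself, and the optimal exponent in (13), remain open.
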